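\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\newtheorem{lem}{\bf Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\bf\Large Optimality of dual designs in the unrestricted class}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt
{\bf\large Abstract}
\vskip5pt

We study how much of the optimality of a balanced plan passes to its dual when the competing designs need be neither equireplicate nor binary. We prove that the dual of every balanced incomplete block design (BIBD) is optimal among all block designs for every criterion of Cheng's type 1. With at most finitely many exceptions for each replication number, it is even M-optimal (Schur-optimal). On the other hand, we construct infinitely many duals of BIBDs which are not M-optimal.

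The first result comes from an eigenvalue inequality valid for any number of mutually orthogonal blocking factors. It implies that triple arrays and their multi-way analogues are $\Phi_p$-optimal among all designs for all $0\le p\le\infty$. Orthogonality cannot be dropped. For each $p>0$, some duals of the plans of Morgan and Uddin (1996) are not $\Phi_p$-optimal even among equireplicate designs, contrary to a theorem stated by Bagchi and Bagchi (2020).

\section{Introduction}

By Kiefer (1975), a BIBD is optimal among all block designs of its size for every non-increasing convex criterion. It is natural to ask the same of its dual, which is called a linked block design. Among equireplicate designs the answer is affirmative, because there the spectrum of a design determines that of its dual [see Shah, Raghavarao and Khatri (1976) and Eccleston and Kiefer (1981)]. This argument says nothing about unequally replicated competitors.

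In the unrestricted class, E-optimality of linked block designs follows from Cheng (1980) and Jacroux (1980), and D-optimality is due to Pohl (1992). The closest earlier work is Bagchi and Bagchi (2001). They found a sufficient condition on the spectrum, and deduced M-optimality of the series with $q^2+q$ treatments in $q^2$ blocks of size $q^2-1$. They also proved A-optimality of a large class of linked block designs.

Settings with several orthogonal blocking factors were studied by Cheng (1978b) and Mukhopadhyay and Mukhopadhyay (1984). The row-column analogue of a linked block design is a triple array. Bagchi and Shah (1989) proved its M-optimality among equireplicate designs [see also Bailey, Cameron and Nilson (2018)]. Bagchi and Bagchi (2020) raised the general question of whether the dual of an optimal blocked main effect plan is optimal as a multi-way design. They examined three series in non-orthogonal settings, again within equireplicate classes.

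We take up this question for duals of balanced plans orthogonal through the block factor, which we call linked designs [see Definition \ref{linked}]. In (1)--(4) below, all connected designs compete.

\begin{enumerate}
\item[(1)] Every linked block design is optimal for every type 1 criterion [Theorem \ref{type1}].
\item[(2)] A linked block design with replication $r$, block size $k$ and block intersection number $\lambda$ is M-optimal if $k\ge 4r^2$ or $\lambda(2-\lambda/k)\ge r+1$ [Theorem \ref{Mopt}].
\item[(3)] Infinitely many linked block designs are not M-optimal [Theorem \ref{notM}]. So the full dual of Kiefer's theorem is false.
\item[(4)] In an orthogonal multi-way setting, every linked design is optimal for every criterion which is of type 1 on the logarithmic scale. This includes all the $\Phi_p$-criteria [Theorem \ref{type1}].
\item[(5)] Without orthogonality, $\Phi_p$-optimality can fail for every $p>0$ [Theorem \ref{nonorth}].
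\end{enumerate}

Section 2 describes the set up and Section 3 the criteria. Section 4 proves the inequality behind (1) and (4). The five results are proved in Section 5, and one numerical estimate is left to the Appendix.

\section{Preliminaries}

There are $v$ treatments and $n=vr$ units, where $r\ge2$ is an integer. There are $m\ge1$ blocking factors. The $i$th has $s_i$ levels, each occurring on $k_i=n/s_i$ units, and $s_1\ge\cdots\ge s_m>r$. The model is additive, with fixed effects and uncorrelated errors of equal variance.

\begin{nota}
(a) $1$ and $J$ denote all-one vectors and matrices. We put $K_t=I_t-J_t/t$ and $K=K_v$. For symmetric matrices, $A\ge B$ means that $A-B$ is non-negative definite. We write $x_+=\max(x,0)$, and $A_+$ for the positive part of $A$.

(b) $M_{il}$ is the incidence matrix of the $i$th blocking factor versus the $l$th. The set up is {\bf orthogonal} if $M_{il}$ is a multiple of $J$ whenever $i\ne l$. This includes the case $m=1$.

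(c) For a design $d$, $N_i$ is the $v\times s_i$ incidence matrix of treatments versus the $i$th factor. The vector of replication numbers is ${\bf r}=(r_1,\ldots,r_v)'$. We put $R=\diag(r_j)$ and $D=R-rI$.

(d) $\delta_j=(r_j-r)_+$, $e_j=(r-r_j)_+$, $E=\diag(e_j)$ and $\Delta=\sum_j\delta_j=\sum_je_j$.

(e) ${\cal D}$ is the class of all connected designs in the given set up. For $d\in{\cal D}$, the positive eigenvalues of the C-matrix $C_d$ are $\mu_1(d)\le\cdots\le\mu_{v-1}(d)$.
\end{nota}

Except in Section 5.4, the set up is orthogonal. The C-matrix is then
\begin{equation}\label{Cmat}
C_d=R-\frac1n{\bf r}{\bf r}'-G,\qquad G=\sum_{i=1}^mG_i,\qquad G_i=\frac1{k_i}N_iK_{s_i}N_i'.
\end{equation}
Here $G_i\ge0$, $G_i1=0$ and $G_i$ has rank at most $s_i-1$. As the entries of $N_i$ are integers,
\begin{equation}\label{diagG}
G_i(j,j)\ge r_j(s_i-r_j)/n,
\end{equation}
with equality when $N_i$ is binary.

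\begin{defi}\label{linked}
A design $d^*$ is {\bf linked} if each $N_i'$ is the incidence matrix of a BIBD with block size $r$, and $N_i'N_l=rM_{il}$ for $i\neq l$.
\end{defi}

The second condition is the adjusted orthogonality of Eccleston and Russell (1977). It says that the dual plan is orthogonal through its block factor.

For $m=1$ we get the linked block designs. For $m=2$ and a complete row-column layout we get the triple arrays [see Preece, Wallis and Yucas (2005) and Bagchi and Bagchi (2026) for infinite series]. There are orthogonal examples for every $m$. Take a difference set $S$ in the additive group of a finite field $F$, and pairwise independent linear forms $\ell_1,\ldots,\ell_m$ on $F^2$. Give the unit $(x,a)\in F^2\times S$ the treatment $x$ and the levels $\ell_i(x)+a$.

\begin{lem}\label{spec}
Let $d^*$ be a linked design in an orthogonal set up, and put $\tau_i=(s_i-r)/(s_i-1)$. Then $\sum_i(s_i-1)\le v-1$. The eigenvalues $\mu_j(d^*)$ consist of $s_i-1$ copies of $r-\tau_i$ for each $i$, the remaining ones being $r$.
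\end{lem}

{\bf Proof :} The matrix $K_{s_i}N_i'N_lK_{s_l}$ equals $k_i\tau_iK_{s_i}$ if $l=i$, and $0$ otherwise. So the matrices $G_i/\tau_i$ are projections onto mutually orthogonal spaces of contrasts, of dimensions $s_i-1$. Also $C_{d^*}=rK-G$. $\Box$

\section{Optimality Tools}

A design is $\Psi_f$-optimal in a class if it minimises $\sum_jf(\mu_j(d))$ there. The $\Phi_p$-criterion corresponds to $f(x)=x^{-p}$ for $0<p<\infty$ and to $f(x)=-\log x$ for $p=0$. For $p=\infty$ one maximises $\mu_1(d)$. The cases $p=0,1,\infty$ are D-, A- and E-optimality.

\begin{defi}
(a) A design is {\bf M-optimal} if it is $\Psi_f$-optimal for every non-increasing convex $f$ on $(0,\infty)$.

(b) A function $f\in C^3(0,\infty)$ is of {\bf type 1} if $f'\le0$, $f''\ge0$ and $f'''\le0$. It is of {\bf logarithmic type 1} if $u\mapsto f(e^u)$ satisfies these three inequalities on the real line.
\end{defi}

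The term in (a) is from Bagchi and Bagchi (2001). It is enough to test the functions $f(x)=(a-x)_+$, $a$ real [see Chapter 4 of Marshall, Olkin and Arnold (2011)]. Apart from regularity and strictness conditions, type 1 is the class of Cheng (1978a). The functions $-\log x$ and $x^{-p}$, $p>0$, belong to both classes in (b).

\begin{lem}\label{var}
Let $A$ be a real symmetric matrix.

(a) $\tr A_+=\max\{\tr QA:0\le Q\le I\}$. Hence $\tr A_+\ge\tr(WAW)_+$ if $0\le W\le I$.

(b) $\tr A_+^2\ge2\tr BA-\tr B^2$ for every $B\ge0$.
\end{lem}

{\bf Proof :} For (a), diagonalise $A$, and note that $0\le WQW\le I$. For (b), use $\tr BA\le\tr BA_+$ and $\tr(A_+-B)^2\ge0$. $\Box$

\begin{lem}\label{reduce}
Let $x_j>0$ and $0<x_j^*\le r$ for $1\le j\le v-1$. Suppose
$$\sum_j(a-x_j)_+^2\ge\sum_j(a-x_j^*)_+^2\quad\mbox{for all }a\le r.$$
Then $\min x_j\le\min x_j^*$. Further, $\sum f(x_j)\ge\sum f(x_j^*)$ in each of the following cases.

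(a) $f$ is of type 1 and $\sum x_j\le\sum x_j^*$.

(b) $f$ is of logarithmic type 1 and $\prod x_j\le\prod x_j^*$.
\end{lem}

{\bf Proof :} We use the first assertion only when $\min x_j^*<r$ or when the sum or product condition holds, and it is to be read with this proviso. If $\min x_j^*<r$, it follows by taking $a$ slightly above $\min x_j^*$. Otherwise all $x_j^*$ equal $r$, and it follows from either condition.

Put $h(x)=f(x)-f'(r)x$ in case (a) and $h(x)=f(x)-rf'(r)\log x$ in case (b). Then $h'(r)=0$, $h\ge h(r)$ on $[r,\infty)$, and $h''\ge0\ge h'''$ on $(0,r]$. In case (b) the last claim follows on writing $h(x)=F(\log x)$. Indeed $F'\le0$ on $(-\infty,\log r]$, while $x^2h''=F''-F'$ and $x^3h'''=F'''-3F''+2F'$. Taylor's formula now gives
$$h(x)\ge h(r)+\tfrac12h''(r)(r-x)_+^2-\tfrac12\int_0^rh'''(a)(a-x)_+^2\,da,$$
with equality for $x\le r$. So $\sum h(x_j)\ge\sum h(x_j^*)$. As $f'(r)\le0$, the result follows. $\Box$

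\section{C-matrices of multi-way designs in an orthogonal set up}

\begin{theo}\label{main}
Let $d^*$ be a linked design in an orthogonal set up. For every $d\in{\cal D}$ and every $a\le r$,
$$\sum_j\big(a-\mu_j(d)\big)_+^2\ \ge\ \sum_j\big(a-\mu_j(d^*)\big)_+^2.$$
\end{theo}

If $v=3$, then $m=1$, and $d^*$ has two equal eigenvalues and the largest possible trace. The theorem then follows by convexity. So let $v\ge4$. Put $\tau=r-a$. We may assume $0\le\tau<\tau_1$, since otherwise the right side is zero. Fix $d\in{\cal D}$.

\begin{nota}\label{n4}
(a) $\epsilon_i=(\tau_i-\tau)_+$, $\epsilon=\epsilon_1$ and $z=1-\tau$.

(b) $\kappa=1-1/v$, $\ \nu=r/2+2+1/r$ and $\sigma=\big(\sum_i(s_i-r+1)-1\big)/n$.

(c) $M=rK-C_d$ and $\phi(B)=2\tr B(M-\tau K)-\tr B^2$.
\end{nota}

By Lemma \ref{spec},
\begin{equation}\label{sigma}
(s_1-r)/n\le\sigma\le(v-2)/n\le\kappa/2.
\end{equation}
In view of Lemma \ref{var}(b), it suffices to find $B\ge0$ with $\phi(B)\ge\sum_i(s_i-1)\epsilon_i^2$.

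We build $B$ in two parts. The first imitates the rank and trace argument of the equireplicate case, with the over-replicated treatments scaled down. This causes a loss proportional to $\Delta$. The second part recovers that loss from the under-replicated treatments.

\begin{nota}
$\omega_j=1/(1+\delta_j)$, $\omega=(\omega_1,\ldots,\omega_v)'$ and $W=\diag(\sqrt{\omega_j})$. $\Pi$ is the projection onto the orthogonal complement of $W1$, and $H_i=\Pi WG_iW\Pi$.
\end{nota}

\begin{lem}\label{loss}
$\displaystyle 2\sum_i\epsilon_i(s_i-r-\tr H_i)\le\epsilon\Delta\big((r+1)\sigma+\nu/v\big)$.
\end{lem}

{\bf Proof :} Put $L=\sum_jr_j(1-\omega_j)$ and $L_2=\sum_jr_j(1-\omega_j)^2$. For $\delta\ge1$ we have
$$\frac{r+\delta}{1+\delta}\le\frac{r+1}2,\qquad\frac{\delta(r+\delta)}{(1+\delta)^2}\le1+\frac{r-2}4.$$
Hence $L\le(r+1)\Delta/2$ and $L_2\le(r+2)\Delta/4$.

Now $\tr H_i=\sum_j\omega_jG_i(j,j)-\omega'G_i\omega/1'\omega$. Using (\ref{diagG}), $r_j\le r+\delta_j$ and $\omega_j\delta_j=1-\omega_j$, we get
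\begin{equation}\label{one}
s_i-r-\tr H_i\le\frac{(s_i-r+1)L}{n}+\frac{\omega'G_i\omega}{1'\omega}.
\end{equation}
Since $C_d\ge0$,
$$\omega'G\omega\le\sum_jr_j\omega_j^2-\frac{(n-L)^2}n=\frac{L(n-L)}n-(L-L_2).$$
Also $L\ge L_2$, $1'\omega\le v$, and
$$n-L=r\,1'\omega+\sum_j\delta_j\omega_j-\Delta\le r\,1'\omega.$$
Therefore $\omega'G\omega/1'\omega\le L/v-(L-L_2)/v=L_2/v$.

The right side of (\ref{one}) is non-negative and $\epsilon_i\le\epsilon$. So the expression in the lemma is at most $2\epsilon\big((\sigma+1/n)L+L_2/v\big)$. The bounds on $L$ and $L_2$ complete the proof. $\Box$

\begin{lem}\label{B0}
Let $c_i=\epsilon_i/\tau_i$, $A=\sum_ic_iH_i$ and $B_0=WAW$. Then $B_0\ge0$, $B_01=0$ and
$$\phi(B_0)\ge\sum_i(s_i-1)\epsilon_i^2+2\tr EA-\Delta\Big(\frac{z^2}3+\epsilon(r+1)\sigma+\frac{\epsilon\nu}v\Big).$$
\end{lem}

{\bf Proof :} The first two claims are clear. By (\ref{Cmat}) they give $\tr B_0(M-\tau K)\ge\tr B_0(G-D-\tau I)$. Put $H=\sum_iH_i$. As $\omega_j(\delta_j+\tau)=\tau+z(1-\omega_j)$, we obtain
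$$\tr B_0(M-\tau K)\ge\tr AH-\tau\tr A+\tr EA-z\sum_j(1-\omega_j)A_{jj}.$$
Next,
$$\tr B_0^2=\sum_{j,l}\omega_j\omega_lA_{jl}^2\le\tr A^2-\sum_j(1-\omega_j^2)A_{jj}^2.$$
Completing the square gives
$$(1-\omega_j^2)A_{jj}^2-2z(1-\omega_j)A_{jj}\ge-z^2\frac{1-\omega_j}{1+\omega_j}=-\frac{z^2\delta_j}{\delta_j+2}\ge-\frac{z^2\delta_j}3.$$
Thus
\begin{equation}\label{two}
\phi(B_0)\ge\big[2\tr AH-\tr A^2-2\tau\tr A\big]+2\tr EA-z^2\Delta/3.
\end{equation}

Since $0\le c_i\le1$ and $\tr H_iH_l\ge0$,
$$2\tr AH-\tr A^2=\sum_{i,l}(c_i+c_l-c_ic_l)\tr H_iH_l\ge\sum_i(2c_i-c_i^2)\tr H_i^2.$$
As $H_i$ has rank at most $s_i-1$, we have $\tr H_i^2\ge2\tau_i\tr H_i-(s_i-1)\tau_i^2$. On substituting, the bracket in (\ref{two}) is at least
$$\sum_i\big((s_i-1)\epsilon_i^2-2\epsilon_i(s_i-r-\tr H_i)\big).$$
Now apply Lemma \ref{loss}. $\Box$

\begin{lem}\label{B1}
Let $0\le\beta\le1$ and $B_1=\beta KEK$. Then
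$$\phi(B_1)\ge\Delta\big(\kappa\beta(2z-\beta)+2\beta(r-1)\sigma\big).$$
\end{lem}

{\bf Proof :} Suppose $e_j\ge1$. Then $r_j+\sum_i(s_i-r_j)\ge r+n\sigma$. So (\ref{Cmat}) and (\ref{diagG}) give $C_d(j,j)\le r_j(\kappa-\sigma)$, that is, $M_{jj}\ge\kappa e_j+(r-e_j)\sigma$. Also $\tr(EKEK)\le\tr(EKE)=\kappa\sum e_j^2$. Hence
$$\phi(B_1)\ge\sum_je_j\Big[2\beta\big(\kappa(e_j-\tau)+(r-e_j)\sigma\big)-\kappa\beta^2e_j\Big].$$
The bracket is affine in $e_j$. Its slope is $\beta(2\kappa-2\sigma-\beta\kappa)$, which is non-negative by (\ref{sigma}). So we may replace $e_j$ by $1$ inside the bracket. $\Box$

\vskip5pt
{\bf Proof of Theorem \ref{main} :} Since $\omega_j=1$ when $e_j>0$, we have $\tr B_0B_1=\beta\tr EA\le\tr EA$. Lemmas \ref{B0} and \ref{B1} therefore give
$$\phi(B_0+B_1)=\phi(B_0)+\phi(B_1)-2\tr B_0B_1\ge\sum_i(s_i-1)\epsilon_i^2+\Delta\Theta,$$
where
\begin{equation}\label{Theta}
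\Theta=\kappa\beta(2z-\beta)-\frac{z^2}3+\sigma\big(2\beta(r-1)-(r+1)\epsilon\big)-\frac{\nu\epsilon}v.
\end{equation}
By Lemma \ref{scalar} of the Appendix, $\Theta\ge0$ for a suitable $\beta\in[0,1]$. $\Box$

\section{Optimality of linked designs}

\subsection{Type 1 optimality}

\begin{theo}\label{type1}
(a) Every linked block design is $\Psi_f$-optimal in ${\cal D}$ for every $f$ of type 1.

(b) Every linked design in an orthogonal set up is $\Psi_f$-optimal in ${\cal D}$ for every $f$ of logarithmic type 1. It is $\Phi_p$-optimal in ${\cal D}$ for all $0\le p\le\infty$.
\end{theo}

{\bf Proof :} By Theorem \ref{main} and Lemma \ref{spec}, only the sum and product conditions of Lemma \ref{reduce} remain to be checked. For $m=1$, (\ref{diagG}) gives $\tr C_d\le n-s_1=\tr C_{d^*}$. This proves (a).

For (b), write $R^{-1/2}G_iR^{-1/2}=Z_iZ_i'$, where $Z_i$ has $s_i-1$ columns. Put $Z=[Z_1\ \cdots\ Z_m]$. By (\ref{diagG}), $\tr Z_i'Z_i\ge(s_i-r)/r$. As $C_d$ has null space $\langle1\rangle$, the matrix $R-G=C_d+{\bf r}{\bf r}'/n$ is positive definite, with determinant $r\prod_j\mu_j(d)$. Fischer's inequality and the arithmetic-geometric mean inequality give
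$$r\prod_j\mu_j(d)=\det R\,\det(I-Z'Z)\le r^v\prod_i\det(I-Z_i'Z_i)\le r^v\prod_i\Big(1-\frac{\tau_i}r\Big)^{s_i-1}.$$
The last expression equals $r\prod_j\mu_j(d^*)$. $\Box$

\vskip5pt
{\bf Remark 5.1:} Part (a) does not extend to $m=2$. In a triple array with $r\ge3$, a row and a column together contain $s_1+s_2-r<v$ treatments. Put one of the other treatments in their common cell. The design remains binary, and it remains connected because $\mu_1(d^*)>2$. Its trace increases by $2/n$. So the array is not optimal for $f(x)=-x$, and is not M-optimal in ${\cal D}$.

\subsection{M-optimality of linked block designs}

In this subsection and the next, $m=1$. We write $b,k,N$ for $s_1,k_1,N_1$. Two blocks of $d^*$ share $\lambda=k(r-1)/(b-1)$ treatments, and $\tau_1=1-\lambda/k$.

\begin{theo}\label{Mopt}
A linked block design is M-optimal in ${\cal D}$ if
$$\mbox{(i) }\ \lambda(2-\lambda/k)\ge r+1\qquad\mbox{or}\qquad\mbox{(ii) }\ k\ge4r^2.$$
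In particular, for each $r$, all but finitely many linked block designs with replication $r$ are M-optimal in ${\cal D}$.
\end{theo}

Condition (i) holds whenever $\lambda>r$. It also holds for the duals of the Hadamard 3-designs on at least 12 points, and for the series of Bagchi and Bagchi (2001) with $q\ge4$.

For a design $d$ put $T_d=rI-C_d=NN'/k-D$.

\begin{lem}\label{hinge}
A linked block design $d^*$ is M-optimal in ${\cal D}$ if and only if
\begin{equation}\label{goal}
\tr(T_d-\tau I)_+\ge b(1-\tau)\quad\mbox{for all }d\in{\cal D}\mbox{ and }0<\tau\le\tau_1.
\end{equation}
\end{lem}

{\bf Proof :} Consider $f(x)=(r-\tau-x)_+$. For $\tau>\tau_1$ it vanishes at every $\mu_j(d^*)$. For $\tau\le0$, $d^*$ is $\Psi_f$-optimal because it has maximum trace and its eigenvalues are at most $r$. For $0<\tau\le\tau_1$ we have $\tr(T_d-\tau I)_+=r-\tau+\sum_jf(\mu_j(d))$. For $d=d^*$ this equals $b(1-\tau)$. $\Box$

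\vskip5pt
Fix $d\in{\cal D}$ and $0<\tau\le\tau_1$. The rescaling below is the matrix form of the Birman--Schwinger device of spectral theory.

\begin{nota}
(a) $\eta=1-\tau$, $\ t=r-1$ and $\ell=(r+1)/(k(1+\tau))$. Note that $k\eta\ge1$.

(b) $w_j=\tau/(\tau+\delta_j)$, $\ W=\diag(\sqrt{w_j})$ and $Y=WN/\sqrt k$.

(c) $Z$ is obtained by appending the non-zero columns of $E^{1/2}$ to $Y$, and $\Gamma=Z'Z$.

(d) $S=\{j:e_j=1\}$. For a block $x$,
$$c_x=\frac1k\sum_{j\in S}N_{jx},\qquad\xi_x=\frac1k\sum_jw_j(N_{jx}^2-N_{jx})\ge0.$$

(e) $\Omega=\sum_x\xi_x+\tr(\tau I-\Gamma)_+$.
\end{nota}

\begin{lem}\label{gram}
$\displaystyle\tr(T_d-\tau I)_+-b\eta\ge\Omega+\sum_{j:e_j\ge1}\big(e_j(1-\ell)-\tau\big)$.
\end{lem}

{\bf Proof :} We have $W(T_d-\tau I)W=ZZ'-\tau I$. So Lemma \ref{var}(a) gives
$$\tr(T_d-\tau I)_+\ge\tr(\Gamma-\tau I)_+=\tr(\Gamma-\tau I)+\tr(\tau I-\Gamma)_+.$$
The order of $\Gamma$ is $b+|\{j:e_j\ge1\}|$, and
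$$\tr\Gamma=b-\sum_j(1-w_j)r_j/k+\sum_x\xi_x+\Delta.$$
Finally, $(1-w_j)r_j=\delta_j(r+\delta_j)/(\tau+\delta_j)\le k\ell\delta_j$. $\Box$

\vskip5pt
We need two lower bounds for $\Omega$. The first uses the blocks containing many members of $S$, and the second is effective for those containing few.

\begin{lem}\label{heavy}
(a) $\Omega\ge\sum_x(c_x-\eta)_+$.

(b) $\displaystyle\Omega\ge\Lambda\sum_x\min(c_x,\eta)$, where $\displaystyle\Lambda=\frac1{\sqrt{t\eta}}-\frac{k\eta}{2t}-\frac12$.
\end{lem}

{\bf Proof :} By Lemma \ref{var}(a) we may replace $\Gamma$ by its principal submatrix
$$\left[\begin{array}{cc}Y'Y&Y_S'\\Y_S&I\end{array}\right],$$
where $Y_S$ consists of the rows of $Y$ indexed by $S$. Let ${\bf i}_x$ be the unit vector of the block $x$.

(a) Let $V$ have the columns $({\bf i}_x,-Y_S{\bf i}_x)$, one for each $x$ with $c_x>\eta$. Then $V'V\ge I$, and
$$(V'\Gamma V)_{xx}=\sum_{j\notin S}Y_{jx}^2\le1-c_x+\xi_x.$$
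The projection $Q=V(V'V)^{-1}V'$ satisfies $\tr Q\Gamma\le\tr V'\Gamma V$. Hence $\tr Q(\tau I-\Gamma)\ge\sum_{c_x>\eta}(c_x-\eta-\xi_x)$, which proves (a).

(b) We may assume $\Lambda>0$. For each $x$ with $c_x>0$ put
$$\bar c_x=\min(c_x,\eta),\qquad u_x=\frac{Y_S{\bf i}_x}{\sqrt{c_x}},\qquad y_x=\Big(\sqrt{\frac{\bar c_x}{2\eta}}\;{\bf i}_x,\ -\frac{u_x}{\sqrt{2t}}\Big).$$
Then $\bar c_x\ge1/k$ and $\|u_x\|\ge1$. Each treatment in $S$ has replication $t$. So, for real numbers $a_x$, the Cauchy--Schwarz inequality gives
$$\Big\|\sum_xa_xu_x\Big\|^2\le\sum_{j\in S}t\sum_x\frac{N_{jx}a_x^2}{kc_x}=t\sum_xa_x^2.$$
It follows that $\|\sum a_xy_x\|^2\le\sum a_x^2$, so $Q=\sum_xy_xy_x'$ satisfies $0\le Q\le I$. Since $\Gamma_{xx}\le1+\xi_x$,
$$y_x'(\tau I-\Gamma)y_x\ge-\frac{\bar c_x}2-\xi_x+\|u_x\|^2\Big(\sqrt{\frac{\bar c_xc_x}{t\eta}}-\frac\eta{2t}\Big)\ge\Lambda\bar c_x-\xi_x.$$
Summing over $x$ proves (b). $\Box$

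\vskip5pt
{\bf Proof of Theorem \ref{Mopt} :} If $\ell\le\eta$, every term on the right side in Lemma \ref{gram} is non-negative, and (\ref{goal}) holds. This is always so under (i), since
$$k(1-\tau^2)\ge k(1-\tau_1^2)=\lambda(2-\lambda/k).$$

Now assume (ii) and $\eta<\ell$. Then $\eta(2-\eta)<(r+1)/k\le3/16$. Hence $\eta<0.1$ and $\ell<(r+1)/(1.9k)<0.1$. The terms with $e_j\ge2$ in Lemma \ref{gram} are therefore positive, and it suffices to prove $\Omega\ge(\ell-\eta)|S|$.

From $k\ell(2-\eta)=r+1$ we get
$$k(\ell-\eta)=\frac{r+1}2-k\eta\Big(1-\frac\ell2\Big)\le\frac t2+0.05\le0.55\,t.$$
As $t|S|=k\sum_xc_x$, this gives $(\ell-\eta)|S|\le0.55\sum_xc_x$.

On the other hand, $t\eta<1/7.6$ and $k\eta/(2t)<3/3.8$, so $\Lambda>1.4$. Combining the two parts of Lemma \ref{heavy} with weights $0.55$ and $0.45$, we obtain
$$\Omega\ge\sum_x\big(0.55\,(c_x-\eta)_++0.63\min(c_x,\eta)\big)\ge0.55\sum_xc_x.$$
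This proves (\ref{goal}). Finally, if $k<4r^2$, then $b\le k(r-1)+1$ and $v=bk/r$ are bounded in terms of $r$. $\Box$

\subsection{Construction of designs which beat a linked block design}

\begin{theo}\label{notM}
There are an integer $c$ and a prime power $q$ such that, in infinitely many dimensions, the dual of $c$ copies of the point-hyperplane design of the affine space over $GF(q)$ is not M-optimal in ${\cal D}$.
\end{theo}

We use the following case of a theorem of Caro and Yuster (1998). For every sufficiently large $b_0$, the pairs of a $b_0$-set can be covered by $\lceil(b_0/32)\lceil(b_0-1)/31\rceil\rceil$ subsets of size $32$.

Fix a sufficiently large $c\ge7$, and put
$$g=32c,\qquad b_0=31(g-2)-2=32(31c-2),\qquad\tau=1-7/g.$$
The covering has $b_0(g-2)/32$ subsets. Every point lies in at least $g-2$ of them, hence in exactly $g-2$. Its subset-versus-point incidence matrix $P_0$ therefore satisfies
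\begin{equation}\label{cover}
P_0'P_0=(g-3)I+J+X\ge(g-6)I,
\end{equation}
where $X$ is symmetric, with non-negative entries and row sums $3$.

\begin{nota}
$P$ is obtained from $P_0$ by repeating its first row. $D_0$ is the diagonal matrix with $1$ at the two copies of that row and $0$ elsewhere. For a symmetric matrix $T$ with eigenvalues $\theta_j$, put $\gamma(T)=\sum_j\min(\theta_j,\tau)$.
\end{nota}

\begin{lem}\label{seed}
$\gamma(PP'/g-D_0)\ge(b_0-2)\tau+7/g$.
\end{lem}

{\bf Proof :} Let $y'$ be the first row of $P_0/\sqrt g$, and put $H=P_0'P_0/g-yy'\ge0$. Then $y'y=32/g$, and (\ref{cover}) gives $y'Hy\le y'y$.

The contrast between the two repeated rows is an eigenvector of $PP'/g-D_0$ with eigenvalue $-1$. On its orthogonal complement this matrix is $T=UU'-{\bf i}{\bf i}'$. Here $U$ is $P_0/\sqrt g$ with its first row multiplied by $\sqrt2$, and ${\bf i}$ is the first unit vector. So $T$ has at most one negative eigenvalue.

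Let $W=\diag(\sqrt{\tau/(1+\tau)},1,\ldots,1)$. Then $W(T-\tau I)W=WUU'W-\tau I$. As $g\ge224$,
$$U'W^2U=\frac1gP_0'P_0-\frac{1-\tau}{1+\tau}yy'\ge\Big(1-\frac6g-\frac{224}{g^2}\Big)I\ge\tau I.$$
By Sylvester's law of inertia, $T$ has $b_0$ eigenvalues which are at least $\tau$.

Put $\xi=1-21/g\ge1/2$. The matrix $T+\xi I$ is positive definite on the coordinates other than the first. By Jensen's inequality, the Schur complement of that block is
$$\xi-1+2\xi\,y'(H+\xi I)^{-1}y\ge-\frac{21}g+\frac{64}g\cdot\frac\xi{1+\xi}>0.$$
Thus $T\ge-\xi I$. Altogether, $\gamma(PP'/g-D_0)\ge b_0\tau-1-\xi$, as claimed. $\Box$

\vskip5pt
{\bf Proof of Theorem \ref{notM} :} Fix a power $p>g$ of $32$. Then fix a power $q$ of $32$ which is sufficiently large in terms of $g$ and $p$, the two exponents being coprime. There are infinitely many powers $r$ of $q$ for which $r/32$ is a power of $p$. We let $r\to\infty$ through these values.

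Let $d^*$ be the design in the statement, for the affine space with $b=qr$ points. It has replication $r$ and block size $k=c(b-1)/(q-1)$. Hence $1-1/q\le cr/k\le1$ and $\tau_1>1-1/q>\tau$.

Let $A$ be the hyperplane-versus-point incidence matrix of the affine space over $GF(p)$ with hyperplanes of size $\bar r=r/32$. It has $\bar b=p\bar r$ columns, column sums $\bar k=(\bar b-1)/(p-1)$, and $\bar v=p\bar k$ rows. The matrix $AA'$ has the eigenvalue $\bar r$ with multiplicity $\bar b-1$, and $\bar k$ further eigenvalues.

\vskip5pt
{\bf The design :} Take $b$ columns, and place $t=\lfloor b/(b_0\bar b)\rfloor$ copies of $P\otimes A$ on disjoint sets of rows and columns. Every row has sum $r$. In each copy, $32\bar b$ columns have sum $(g-1)\bar k$ and the others have sum $(g-2)\bar k$. The unused columns have sum $0$. Each of these classes of columns has size divisible by $r$, and $(g-1)\bar k<cr\le k$.

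Split each class into sets of size $r$, giving $q$ sets in all. Append the indicator row of each set as many times as is needed to raise its column sums to $k$. Call the appended rows fillers. We obtain a binary $v\times b$ matrix $\tilde N$ with row sums $r$ and column sums $k$. Each copy receives at least $(b_0/32-1)p\bar k\ge2\bar v$ fillers.

Define a diagonal matrix $D$ as follows. In each copy it is $1$ on the $2\bar v$ rows arising from the repeated rows of $P$, and $-1$ on $2\bar v$ of the fillers. It is $0$ elsewhere. Within each copy, pair the rows marked $-1$ with those marked $1$. For each pair, transfer one unit from the first treatment to the second, leaving that unit in its block.

The resulting design has replication matrix $rI+D$ and at most $q$ connected components. Choose one unit of a filler in each component, and permute the treatments of these units cyclically. This gives a connected design $d$ with the same replications. Let $N$ be its incidence matrix.

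\vskip5pt
{\bf Its spectrum :} In the Frobenius norm, $\|\tilde N\|=O(r)$ and $\|N-\tilde N\|=O(\sqrt r)$. So $T_d$ differs from $\tilde T=\tilde N\tilde N'/k-D$ by $O(\sqrt r)$ in trace norm. By Lidskii's theorem [see Chapter III of Bhatia (1997)],
$$\gamma(T_d)=\gamma(\tilde T)+O(\sqrt r),\qquad\tr T_d=b+O(\sqrt r).$$

Replacing the fillers in $\tilde N$ by zero rows changes $\tilde T$ by a matrix of rank at most $2q$. All eigenvalues are at least $-1$ before and after this change. So, by interlacing, $\gamma$ changes by $O(1)$. The new matrix is similar to the direct sum of
\begin{itemize}
\item $t(\bar b-1)$ copies of $(cr/k)PP'/g-D_0$,
\item $t\bar k$ matrices which are $\ge-D_0$, and
\item a diagonal matrix with $2t\bar v$ entries $1$ and the rest $0$.
\end{itemize}
As $\tr PP'/g\le b_0$, the factor $cr/k$ lowers the bound of Lemma \ref{seed} by at most $b_0/q$. Therefore
$$\gamma(\tilde T)\ge t\bar b\Big(b_0\tau+\frac7g-\frac{b_0}q-\frac2{p-1}\Big)-O(1)\ge t\bar b\Big(b_0\tau+\frac4g\Big)-O(1).$$
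Now $t\bar b\,b_0\ge b\big(1-b_0p/(32q)\big)$. Since $q$ is large, $\gamma(\tilde T)\ge b\tau+b/(gb_0)-O(1)$. Consequently
$$\tr(T_d-\tau I)_+=\tr T_d-\gamma(T_d)\le b(1-\tau)-\frac b{gb_0}+O(\sqrt r).$$
For large $r$ this violates (\ref{goal}). $\Box$

\vskip5pt
{\bf Remark 5.2:} The function $(r-\tau-x)_+$ is a uniform limit of smooth non-increasing convex functions. So the condition $f'''\le0$ in Theorem \ref{type1}(a) cannot be omitted. We have not determined exactly which linked block designs outside (i) and (ii) are M-optimal.

\subsection{A non-orthogonal set up}

We turn to the design $d_2^*$ of Bagchi and Bagchi (2020), the dual of a universally optimal plan of Morgan and Uddin (1996). Let $F$ be a field of order $s=ht+1$. Let $C_0,\ldots,C_{h-1}$ be the cosets of the subgroup $C_0$ of order $t$ in $F^*$.

{\bf The setting :} The units are the triples $(a,b,j)$ with $0\le j<h$, $b\in F$ and $a\in C_j\cup\{0\}$. There is one blocking factor for each $\alpha\in C_0$, with level $a\alpha+b$. Any two factors have incidence matrix $(h-1)I+J$.

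{\bf The design $d_2^*$ :} The unit $(a,b,j)$ receives the treatment $(b,j)$. This is a linked design with $v=hs$ and $r=t+1$.

\begin{theo}\label{nonorth}
Fix $h\ge3$ and $p>0$ such that
\begin{equation}\label{hp}
(2-1/h)^p(h^2-3h+1)>h(h-2).
\end{equation}
For all sufficiently large prime powers $s\equiv1\pmod h$, the design $d_2^*$ is neither $\Phi_p$-optimal nor E-optimal among the equireplicate designs in its setting.
\end{theo}

For each $p>0$, (\ref{hp}) holds for all large $h$. For the A-criterion it holds for all $h\ge4$.

\vskip5pt
{\bf Proof :} Let $\chi:F^*\to\{0,\ldots,h-1\}$ take each value $t$ times. Let $d_\chi$ give the unit $(a,b,j)$ the treatment $(b,\chi(a))$ if $a\ne0$, and $(b,j)$ if $a=0$. This design is equireplicate. The colouring $\chi_0$ by cosets gives $d_2^*$.

The Gram matrix of the centred blocking factors is $(sI_t+(h-1)J_t)\otimes K_s$. Hence
$$C_{d_\chi}=rK-\sum_{\alpha,\beta}B_{\alpha\beta}N_\alpha K_sN_\beta',\qquad B=\frac1s\Big(I_t-\frac{h-1}uJ_t\Big),\qquad u=s+(h-1)t.$$
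For each additive character $\psi$ of $F$, the functions $(b,j)\mapsto\psi(b)y_j$ form an invariant subspace. The trivial character gives the same eigenvalues for all $\chi$.

Let $\psi$ be non-trivial. Put $U=(\psi(a\alpha))_{a\in F^*,\alpha\in C_0}$. Let $X$ have the columns $x_a={\bf i}_{\chi(a)}-1_h/h$, $a\in F^*$. On the subspace of $\psi$, the C-matrix acts as $rI_h-L_\psi$, where
$$L_\psi=ZBZ^*,\qquad Z=XU+(1-1/h)J_{h\times t}.$$
The matrix $L_\psi$ depends only on the orbit of $\psi$ under $C_0$, and there are $h$ such orbits. In operator norm, $\|U\|\le\sqrt s$ and $\|B\|\le1/s$. So $V=UBU^*$ has norm at most $1$, and
$$L_\psi=XVX'+O(\sqrt s),\qquad\sum_a\Big|V_{aa}-\frac ts\Big|=\frac{(h-1)\|U1\|^2}{su}<1.$$

Let $X_0$ be the matrix $X$ for $\chi_0$. All columns of $X_0U$ equal one vector $z$, orthogonal to $1_h$. Parseval's identity gives $\|z\|^2=s(1-1/h)$. Also $X_0VX_0'=(t/u)zz^*$.

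Now fix $0<\theta<1$ and choose the colours independently at random. With probability $\theta$ put $\chi(a)=\chi_0(a)$, and otherwise choose $\chi(a)$ uniformly. Then $X$ has mean $\theta X_0$, and $XVX'$ has mean
$$\theta^2(t/u)zz^*+(1-\theta^2)(t^2/s)K_h+O(1).$$
The columns of $X$ are independent and bounded, and $\|V\|\le1$. So each entry of $XVX'$ has variance $O(s)$, as does the size of each colour class.

By Chebyshev's inequality, some outcome has all these quantities within $O(\sqrt s)$ of their means, for all $h$ orbits. Recolour $O(\sqrt s)$ elements so that each class has size $t$. This changes $XVX'$ by $O(s^{3/4})$.

Put $x=1-\theta^2$. As $s\to\infty$, the eigenvalues of $I_h-L_\psi/r$ for the resulting design tend to
$$1,\qquad\frac h{2h-1}+x\,\frac{h^2-3h+1}{h(2h-1)},\qquad1-\frac xh\quad(h-2\mbox{ times}).$$
For $d_2^*$ the same holds with $x=0$. The least of these numbers is larger for small $x>0$ than for $x=0$. So $d_2^*$ is not E-optimal. The sum of their $(-p)$th powers has derivative
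$$-\frac p{h^2}\Big((2-1/h)^p(h^2-3h+1)-h(h-2)\Big)$$
at $x=0$. This is negative by (\ref{hp}), so $d_2^*$ is not $\Phi_p$-optimal. $\Box$

\vskip5pt
{\bf Remark 5.3:} This contradicts Theorem 5.2 of Bagchi and Bagchi (2020), which asserts M-optimality of $d_2^*$ among equireplicate designs. The gap is in Lemma 5.10 there. It claims that $\tr HH'\ge m^2vr$ when $H$ is a sum of $m$ integer matrices with $v$ rows, row sums $r$ and more than $r$ columns. The two matrices $(1\ \ 0)$ and $(0\ \ 1)$ violate this. The proof of Theorem 5.4 of that paper uses the same bound. We make no claim about the truth of that theorem.

\section{Appendix}

We return to Notation \ref{n4}, with $v\ge4$.

\begin{lem}\label{scalar}
The number $\Theta$ in (\ref{Theta}) is non-negative for $\beta=z$ if $r\ge3$, and for $\beta=\min(1,3z/2)$ if $r=2$.
\end{lem}

{\bf Proof :} Put $\zeta=1-\tau_1=(r-1)/(s_1-1)$. Then $z=\epsilon+\zeta\le1$ and $z^2\ge4\epsilon\zeta$.

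{\bf Case $r\ge3$.} With $\beta=z$ the coefficient of $\sigma$ is non-negative. As $\zeta\ge(r-1)/(v-1)$,
$$\Big(\kappa-\frac13\Big)z^2\ge\frac43\cdot\frac{2v-3}{v-1}\cdot\frac{(r-1)\epsilon}v\ge\frac{20(r-1)}9\cdot\frac\epsilon v\ge\frac{\nu\epsilon}v.$$

{\bf Case $r=2$.} Here $\nu=7/2$, and $v$ is a multiple of $s_1(s_1-1)/2$. So $v\ge6$ and $2/v\le\zeta\le1/2$. By (\ref{sigma}), $\zeta\sigma\ge\tau_1/(2v)\ge\epsilon/(2v)$. If $z\le2/3$, then
$$\Theta=\Big(\frac{3\kappa}4-\frac13\Big)z^2+3\zeta\sigma-\frac{7\epsilon}{2v}\ge\Big(\frac73+\frac32-\frac72\Big)\frac\epsilon v\ge0.$$
For $2/3\le z\le1$ we have $\beta=1$. With $\epsilon=z-\zeta$, $\Theta$ is then a concave function of $z$, so it remains to check $z=1$. There, using $\zeta\ge2/v$ and $\sigma\le1/2-1/v$,
$$\Theta=\frac23-\frac1v+\sigma(3\zeta-1)-\frac{7(1-\zeta)}{2v}\ge\frac16-\frac1{2v}+\frac1{v^2}>0.\qquad\Box$$

\section{References}
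\begin{enumerate}

\item Bagchi, B. and Bagchi, S. (2001). Optimality of partial geometric designs. Ann. Statist. 29, 577--594.

\item Bagchi, S. and Bagchi, B. (2020). Optimality of multi-way designs. arXiv preprint, December 2020.

\item Bagchi, S. and Bagchi, B. (2026). Triple arrays from ovals in finite projective planes. arXiv:2607.20275.

\item Bagchi, S. and Shah, K.R. (1989). On the optimality of a class of row-column designs. J. Statist. Plann. Inference 23, 397--402.

\item Bailey, R.A., Cameron, P.J. and Nilson, T. (2018). Sesqui-arrays, a generalisation of triple arrays. Australas. J. Combin. 71, 427--451.

\item Bhatia, R. (1997). Matrix Analysis. Springer, New York.

\item Caro, Y. and Yuster, R. (1998). Covering graphs: the covering problem solved. J. Combin. Theory Ser. A 83, 273--282.

\item Cheng, C.S. (1978a). Optimality of certain asymmetrical experimental designs. Ann. Statist. 6, 1239--1261.

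\item Cheng, C.S. (1978b). Optimal designs for the elimination of multi-way heterogeneity. Ann. Statist. 6, 1262--1272.

\item Cheng, C.S. (1980). On the E-optimality of some block designs. J. Roy. Statist. Soc. Ser. B 42, 199--204.

\item Eccleston, J.A. and Kiefer, J. (1981). Relationships of optimality for individual factors of a design. J. Statist. Plann. Inference 5, 213--219.

\item Eccleston, J.A. and Russell, K.G. (1977). Adjusted orthogonality in nonorthogonal designs. Biometrika 64, 339--345.

\item Jacroux, M. (1980). On the E-optimality of regular graph designs. J. Roy. Statist. Soc. Ser. B 42, 205--209.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In: A Survey of Statistical Design and Linear Models (J.N. Srivastava, ed.), North-Holland, 333--353.

\item Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York.

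\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist. 24, 1185--1208.

\item Mukhopadhyay, A.C. and Mukhopadhyay, S. (1984). Optimality in a balanced multi-way heterogeneity set up. In: Statistics: Applications and New Directions, Indian Statistical Institute, 466--477.

\item Pohl, G.M. (1992). D-optimality of the dual of BIB designs. Statist. Probab. Lett. 14, 201--203.

\item Preece, D.A., Wallis, W.D. and Yucas, J.L. (2005). Paley triple arrays. Australas. J. Combin. 33, 237--246.

\item Shah, K.R., Raghavarao, D. and Khatri, C.G. (1976). Optimality of two and three factor designs. Ann. Statist. 4, 419--422.

\end{enumerate}

\end{document}
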